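# Designed Instruments: Near-MMSE Estimation without Paired Examples

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study estimation of a signal from measurements produced by an unknown, possibly random and non-invertible degradation. Only the joint laws of a finite-valued instrument with the signal and with the measurements are known. We assume that the signal has compact support in a Hilbert space, and that the instrument and the measurements are independent given the signal. For every instrument, we determine the best guaranteed ratio between the mean-squared error and the minimum mean-squared error (MMSE), uniformly over degradations. Our main result concerns supports of finite doubling dimension $d$. For every $0<\varepsilon\le1$, there exists a randomized instrument with $O(d/\varepsilon)$ values, designed from the support alone, for which this ratio is at most $1+\varepsilon$. The ambient dimension plays no role. Every support requires $\Omega(d)$ values at any fixed ratio, and some require $\Omega(d/\varepsilon)$ when $\varepsilon\ge2^{-d/2}$. For each individual support, a metric entropy determines the required number of values, up to factors polynomial in $\log(1/\varepsilon)$ and a constant rescaling of $\varepsilon$. We prove existence of the instrument, not computational efficiency.**

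***Index Terms*—Bayesian estimation, partial knowledge, instrumental variables, minimax regret, unpaired data, doubling dimension.**

## I. Introduction

Learning to restore a signal $X$ from measurements $Y$ usually requires paired examples or a model of the degradation. For an uncalibrated camera, or for an assay that destroys its sample, neither may be available. Clean and degraded examples can be collected separately, but they do not determine the relation between $X$ and $Y$.

Michaeli and Eldar [1] proposed to bridge the two collections with an *instrument* $Z$, which is recorded with both but is absent when the estimator is used. They derived two estimators. The oblique one can attain the minimum mean-squared error (MMSE) when $X-Y-Z$ is a Markov chain. The minimax-regret one, $\mathbb E[\mathbb E[X|Z]|Y]$, attains it when $X-Z-Y$ is a Markov chain. In their face experiment, they cautioned that an instrument of much lower dimension than the image cannot be expected to restore it faithfully. This leaves a basic question: how large must an instrument be in order to replace paired examples?

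We study this question for the remaining chain, $Z-X-Y$. It describes a degradation that acts on the signal and has no other access to the instrument. Under this chain, a sufficiently rich instrument identifies the posterior, a principle used in measurement-error models [2]. An unbiased noisy copy of $X$ identifies the posterior mean [3]. Such instruments are at least as large as the signal.

Work with smaller side information restricts the degradation. Shrestha and Fu [4] identify a deterministic invertible map from sufficiently diverse class labels. Recent diffusion methods for unpaired data rely on an assumption about the coupling of $X$ and $Y$ [5]. We are not aware of an earlier guarantee, relative to the MMSE, that holds for all degradations with an instrument too small to identify the posterior mean.

In this paper we obtain such a guarantee for compactly supported signals, and find the instrument size it requires. Attaining the MMSE exactly takes one more value than the affine dimension of the support. Coming within a factor $1+\varepsilon$, for $\varepsilon\le1$, takes only $O(d/\varepsilon)$ values, where $d$ is the doubling dimension of the support. Thus a suitably designed label of $\log_2(d/\varepsilon)+O(1)$ bits, drawn at random from each clean signal, nearly replaces that signal as a training target. One label design serves all degradations. Conversely, if $d$ is infinite, no finite instrument guarantees any finite factor.

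Our estimator first predicts the label and then decodes the predicted probabilities. This architecture is familiar from label compression [6] and compressive statistical learning [7], and our two-point criterion is analogous to the null space property of compressed sensing [8]. Here the posterior is an arbitrary distribution on the support, and the error must be small compared with its own spread, however small that is.

The paper is organized as follows. Section II states the problem. Section III treats a given instrument. Section IV treats instrument design, its limits, and learning from examples. The longer proofs are in the appendices.

## II. Problem Formulation

The signal $X$ takes values in a separable real Hilbert space $\mathcal H$, such as $\mathbb R^M$. Its law $\mu$ has compact support $\mathcal X$ with at least two points. Balls $B(a,r)$ are closed, and $C,c$ denote positive absolute constants that may change from line to line.

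An *instrument* takes values in $\{1,\dots,k\}$. It is specified by the Borel map $p(x)=(\mathbb P(Z=z|X=x))_{z\le k}$. A *degradation* is any Markov kernel from $\mathcal X$ to a standard Borel space. Continuing the list of models in [1], we assume the following.

**M3:** The laws of $(X,Z)$ and $(Y,Z)$ are known, and $Y$ and $Z$ are independent given $X$.

Under M3, the known vector of label probabilities satisfies
$$s(Y):=(\mathbb P(Z=z|Y))_{z\le k}=\mathbb E[p(X)|Y].\tag{1}$$

The *doubling dimension* $d$ is $\log_2$ of the least integer $\lambda$ such that every set $\mathcal X\cap B(a,r)$, with $a\in\mathcal X$, can be covered by $\lambda$ balls of radius $r/2$ centered in $\mathcal X$. Note that $d\ge1$.

### A. Objectives

Write $\mathrm{mmse}=\mathbb E\|X-\mathbb E[X|Y]\|^2$. The regret of an estimator $g(Y)$ is its excess mean-squared error, which equals $\mathbb E\|g(Y)-\mathbb E[X|Y]\|^2$. A *rule* chooses $g$ from the two known laws. We seek a rule such that
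$$\mathbb E\|X-g(Y)\|^2\le(1+\varepsilon)\,\mathrm{mmse}\quad\text{for every degradation.}\tag{2}$$
In particular, the rule must undo every lossless degradation exactly.

The *relative regret* $\mathrm{reg}(p)$ is the infimum of the $\varepsilon\ge0$ for which such a rule exists. We denote by $K(\varepsilon)$ the least number of values of an instrument with $\mathrm{reg}(p)\le\varepsilon$. Both quantities may be infinite. Our goal is to determine them.

## III. Estimation with a Given Instrument

### A. Minimax Relative Regret

Let $\Gamma$ be the support of the law of $(X,p(X))$. For a probability measure $\rho$ on $\Gamma$, let $m(\rho)$ and $s(\rho)$ be the means of the two coordinates, and let $\sigma^2(\rho)=\int\|x-m(\rho)\|^2d\rho$. When $p$ is continuous, $\Gamma$ is its graph and we identify it with $\mathcal X$.

If $\rho_y$ is the posterior given $Y=y$, then $m(\rho_y)$ is the MMSE estimate. By (1), $s(\rho_y)=s(y)$ is known. The relative regret is governed by posteriors that the instrument cannot distinguish.

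**Theorem 1:** *Under M3,*
$$\mathrm{reg}(p)=\sup\frac{\sum_{i=1}^n\|m(\rho_i)-\bar m\|^2}{\sum_{i=1}^n\sigma^2(\rho_i)},\qquad \bar m=\frac1n\sum_i m(\rho_i),\tag{3}$$
*where the supremum is over finite lists with $s(\rho_1)=\dots=s(\rho_n)$, and $0/0=0$. If finite, this value is attained by $\hat X=\psi(s(Y))$, where*
$$\psi(s)=\arg\min_{a}\ \max_{\rho:\,s(\rho)=s}\big\{\|a-m(\rho)\|^2-\mathrm{reg}(p)\,\sigma^2(\rho)\big\}.\tag{4}$$

*Proof:* See Appendix A. ■

The right side of (3) involves only the law of $(X,Z)$. An instrument can therefore be assessed before the degradation is encountered.

**Corollary 2:** *Let $\kappa\in[0,\infty]$ be the least constant such that*
$$\|m(\rho)-m(\rho')\|\le\kappa\,(\sigma(\rho)+\sigma(\rho'))\quad\text{whenever }s(\rho)=s(\rho').\tag{5}$$
*Then $\kappa^2\le\mathrm{reg}(p)\le2\kappa^2$.*

*Proof:* Appendix A shows that $\|\psi(s(\rho))-m(\rho)\|\le\sqrt{\mathrm{reg}(p)}\,\sigma(\rho)$, which gives the first inequality. For the second, write the numerator of (3) as $\frac1{2n}\sum_{i,j}\|m(\rho_i)-m(\rho_j)\|^2$ and apply (5). ■

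### B. Best Case Analysis

By Corollary 2, $\mathrm{reg}(p)=0$ exactly when $m(\rho)$ is a function of $s(\rho)$. That function is necessarily affine, so the condition is that $\mathbb E[h(Z)|X]=X$ for some $h$. Hence $K(0)$ is one plus the affine dimension of $\mathcal X$.

Much smaller instruments can have finite relative regret. For a bounded set $W$ in a Euclidean space, let $\gamma(W)=\mathbb E\sup_{\xi\in W}|\langle\omega,\xi\rangle|$, with $\omega$ standard Gaussian. If $G$ has $q$ rows and independent $\mathcal N(0,1/q)$ entries, the matrix deviation inequality [9, Ch. 9] states that
$$\mathbb E\sup_{\xi\in W}\big|\|G\xi\|-\|\xi\|\big|\le C\gamma(W)/\sqrt q.\tag{6}$$

**Proposition 3:** *(a) If $\alpha\|x-x'\|\le\|p(x)-p(x')\|\le\beta\|x-x'\|$ on $\mathcal X$, with $\alpha>0$, then $1+\mathrm{reg}(p)\le(\beta/\alpha)^2$.*

*(b) Let $\mathcal X\subset\mathbb R^M$, and let $W$ consist of the vectors $(x-x')/\|x-x'\|$ for distinct $x,x'\in\mathcal X$. Let $p(x)\in\mathbb R^{q+1}$ be an injective affine image of $Gx$. If $q\ge C\gamma(W)^2$, then $\mathrm{reg}(p)\le C\gamma(W)^2/q$ with probability at least $0.9$.*

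*Proof:* (a) By Kirszbraun's theorem, $p^{-1}$ extends to a $1/\alpha$-Lipschitz map $\psi$. Then
$$\mathbb E\|X-\psi(s(Y))\|^2\le\alpha^{-2}\,\mathbb E\|p(X)-s(Y)\|^2\le(\beta/\alpha)^2\,\mathrm{mmse}.$$

(b) By (6) and Markov's inequality, with probability at least $0.9$ every vector in $\overline{\mathrm{conv}}\,W\cap\ker G$ has norm at most $\delta=C\gamma(W)/\sqrt q\le1/2$. Suppose $s(\rho)=s(\rho')$. Then $v=m(\rho)-m(\rho')$ lies in $\ker G$. Averaging $x-x'$ over $\rho\otimes\rho'$ shows that $v\in(\sigma(\rho)+\sigma(\rho')+\|v\|)\,\overline{\mathrm{conv}}\,W$. Hence (5) holds with $\kappa\le2\delta$. ■

By Whitney's embedding theorem, part (a) covers a generic smooth instrument with at least $2n+2$ values on a compact smooth $n$-dimensional manifold. For $\ell$-sparse signals, part (b) gives relative regret $O(\ell\log(eM/\ell)/q)$.

### C. Worst Case Analysis

Suppose that $\mathcal X$ has more than $k$ points. A deterministic label then has infinite relative regret, because two point masses violate (5). So does the estimator $\mathbb E[\mathbb E[X|Z]|Y]$, for any $k$-valued instrument. Indeed, when $Y=X$ it is exact only if $X$ is a function of $Z$.

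The independence assumption in M3 cannot simply be dropped. If $\mu$ has no atoms, choose nontrivial bijections $T_z$ preserving the law of $X$ given $Z=z$. The measurements $(X,Z)$ and $(T_Z(X),Z)$ are both lossless and have the same joint law with $Z$. No estimator inverts both.

## IV. Estimation with a Designed Instrument

### A. An Instrument for All Degradations

Proposition 3(a) cannot cover all supports of finite doubling dimension. Some compact doubling subsets of Hilbert space have no bi-Lipschitz embedding in any Euclidean space [10]. Our main result holds nonetheless.

**Theorem 4:** *Suppose $d<\infty$ and $0<\varepsilon\le1$. There exist a continuous instrument $p$ with $k\le Cd/\varepsilon$ values and a Borel map $\psi:\mathbb R^k\to\mathcal H$, both depending only on $\mathcal X$ and $\varepsilon$, such that*
$$\|\psi(\hat s)-m(\rho)\|\le\sqrt\varepsilon\,\sigma(\rho)+L\|\hat s-s(\rho)\|\tag{7}$$
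*for every probability measure $\rho$ on $\mathcal X$ and every $\hat s\in\mathbb R^k$. Here $L\le Ck\varepsilon^{-1/4}\operatorname{diam}\mathcal X$. In particular, under M3 the estimator $\hat X=\psi(s(Y))$ satisfies (2).*

*Proof:* See Appendices C and D. ■

The decoder returns the mean of a concentrated distribution that explains the label probabilities:
$$\psi(\hat s)=m(\hat\rho),\qquad\hat\rho\in\arg\min_\rho\big\{\sqrt\varepsilon\,\sigma(\rho)+L\|s(\rho)-\hat s\|\big\}.\tag{8}$$
It uses the prior only through its support. The clean and degraded collections may thus come from different priors on $\mathcal X$, provided they are labeled by the same $p$.

A random map with $O(d/\varepsilon)$ coordinates succeeds at any one location and scale with high probability. The difficulty is to succeed at all of them. We draw a Gaussian random field on $\mathcal X\times\mathbb R$ and show that its failures are sparse enough for a Lipschitz graph over $\mathcal X$ to avoid them. We then superimpose such fields at all scales.

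The superposition follows Assouad [11]. Gaussian kernels were used for dimension reduction of doubling sets in [12], [13], with dimension bounds that are superlinear in $d$. Avoiding failures by a graph is the idea of Lipschitz percolation [14]. Since our failures are dependent, we use the multiscale sparsity method of Gács, in the form given in [15].

### B. Lower Bounds

**Theorem 5:** *(a) For every prior and every $\varepsilon\ge0$,*
$$K(\varepsilon)\ge1+\frac{d}{\log_2(100(1+\varepsilon))}.$$
*(b) If $\mathcal X$ consists of $2^d$ orthonormal vectors and $2^{-d/2}\le\varepsilon\le1$, then $K(\varepsilon)\ge cd/\varepsilon$.*

*Proof:* See Appendix B. ■

Theorems 4 and 5 show that a finite instrument with finite relative regret exists *if and only if* $d<\infty$. They also give $cd\le K(1)\le Cd$ for *every* such prior. Finally, the order $d/\varepsilon$ cannot be improved in general.

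### C. The Instrument Size for an Individual Support

For a particular support, $d/\varepsilon$ may be pessimistic. To identify the right quantity, let $\mathcal P(a,r)$ be the set of probability measures on $\mathcal X$ with $\int\|x-a\|^2d\rho\le r^2$. Let $\mathcal M(a,r)$ be the set of their means, and define
$$H(\delta)=\sup_{a\in\mathcal X,\ r>0}\log_2N(\mathcal M(a,r),\delta r),$$
where $N(A,t)$ is the least number of balls of radius $t$ covering $A$. Thus $H(\delta)$ counts the bits needed to specify a localized posterior mean to relative precision $\delta$.

**Theorem 6:** *For every prior with $d<\infty$ and every $0<\varepsilon\le1/4$,*
$$\frac{2H(8\sqrt\varepsilon)}{\log_2(1/\varepsilon)}\le K(\varepsilon)\le C\,H(c\sqrt\varepsilon)\log^2(1/\varepsilon).$$

*Proof:* See Appendix B for the lower bound and Appendices C–E for the upper bound. ■

### D. Nonparametric Regression

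Inequality (7) reduces restoration to estimating $k$ class probabilities from labeled degraded examples.

**Corollary 7:** *Assume M3, take the instrument of Theorem 4, and let $Y$ be a finite-dimensional random vector. Let $\hat s_n$ be the $\lceil\sqrt n\rceil$-nearest-neighbor estimate of $s$, with ties broken at random, from $n$ independent examples of $(Y,Z)$. For a new pair $(X,Y)$ and every degradation,*
$$\limsup_{n\to\infty}\mathbb E\|X-\psi(\hat s_n(Y))\|^2\le(1+\varepsilon)\,\mathrm{mmse}.$$

*Proof:* By (7), the square root of the regret is at most
$$\sqrt{\varepsilon\,\mathrm{mmse}}+L\big(\mathbb E\|\hat s_n(Y)-s(Y)\|^2\big)^{1/2}.$$
The second term tends to zero by Stone's universal consistency theorem [16]. ■

The method also tolerates signals that lie only near a low-dimensional compact set. Design the instrument for that set, and draw $Z$ from the point $X'$ of the set nearest to $X$. If $e^2=\mathbb E\|X-X'\|^2$, then (7) and the triangle inequality bound the root mean-squared error of $\psi(s(Y))$ by $\sqrt{(1+\varepsilon)\,\mathrm{mmse}}+3e$.

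## V. Conclusions

For compactly supported signals under M3, the size of an instrument that nearly replaces paired examples is governed by the intrinsic dimension of the support. With $O(d/\varepsilon)$ label values, one can come within a factor $1+\varepsilon$ of the MMSE for all degradations at once, and this order is optimal in general.

The result requires a labeling mechanism with access to the clean signal and with prescribed probabilities. For an instrument that cannot be chosen, Theorem 1 gives the exact guarantee instead. Efficient construction and decoding, and optimal sample sizes, remain open.

## Appendix A: Proof of Theorem 1

Write $m_i=m(\rho_i)$ and $\sigma_i=\sigma(\rho_i)$.

*Upper bound.* Suppose that the supremum in (3) is finite, and call it $\varepsilon$. Repeating entries of a list and passing to limits gives
$$\sum_i\lambda_i\Big\|m_i-\sum_j\lambda_jm_j\Big\|^2\le\varepsilon\sum_i\lambda_i\sigma_i^2$$
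for every probability vector $\lambda$ and every list with a common value $s$.

The minimizer of $a\mapsto\max_i\{\|a-m_i\|^2-\varepsilon\sigma_i^2\}$ is a convex combination of the $m_i$ that attain the maximum. By the last display, the minimum is therefore nonpositive. So the balls $B(m(\rho),\sqrt\varepsilon\,\sigma(\rho))$ with $s(\rho)=s$ have the finite intersection property within the compact set $\overline{\mathrm{conv}}\,\mathcal X$. Hence they have a common point.

With $\varepsilon$ in place of $\mathrm{reg}(p)$, the maximum in (4) is strongly convex and continuous in $a$, and upper semicontinuous in $s$. Its unique minimizer lies in $\overline{\mathrm{conv}}\,\mathcal X$, and is Borel in $s$ by the measurable maximum theorem. We have shown that
$$\|\psi(s(\rho))-m(\rho)\|^2\le\varepsilon\sigma^2(\rho).$$
Taking $\rho=\rho_Y$ and averaging gives (2).

*Lower bound.* Suppose a rule satisfies (2). Let $\mathcal B$ be the set of probability measures with bounded density with respect to the law of $(X,p(X))$. First take $\rho_1,\dots,\rho_n\in\mathcal B$ with a common value of $s$ and with densities $w_i(x)$. Choose $t>0$ such that $t\sum_iw_i\le1$.

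For each $j\in\mathbb Z_n$, define a degradation as follows. It outputs the symbol $i+j\pmod n$ with probability $tw_i(x)$, and otherwise outputs $x$ itself. The symbols are distinct from all points of $\mathcal X$.

These $n$ degradations give the same law of $(Y,Z)$, so the rule uses the same $g$ for all of them. Each has $\mathrm{mmse}=t\sum_i\sigma_i^2$. Their average regret is at least
$$\frac tn\sum_{l}\sum_{i}\|g(l)-m_i\|^2\ge t\sum_i\|m_i-\bar m\|^2.$$
Hence $\sum_i\|m_i-\bar m\|^2\le\varepsilon\sum_i\sigma_i^2$.

Now take an arbitrary list with common value $s_1$. The set $\mathcal B$ is convex and weakly dense among the probability measures on $\Gamma$. Therefore $s(\mathcal B)$ contains the relative interior of the range of $s$. Fix $s_0$ in this interior and $\tau\in(0,1)$. For $\rho_i'\in\mathcal B$ sufficiently close to $\rho_i$, there is $\pi_i\in\mathcal B$ with
$$s(\pi_i)=s_0+\tfrac{1-\tau}{\tau}\big(s_1-s(\rho_i')\big).$$
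The measures $(1-\tau)\rho_i'+\tau\pi_i\in\mathcal B$ have a common value of $s$. Letting $\rho_i'\to\rho_i$ and then $\tau\to0$ extends the inequality to the given list. ■

## Appendix B: Proofs of the Lower Bounds

Let $p$ have $k$ values and $\mathrm{reg}(p)\le\varepsilon$. The compact set $\Gamma$ projects onto $\mathcal X$ and so has a Borel section. After changing $p$ on a null set, we may assume that its graph lies in $\Gamma$. Then (5) holds with $\kappa=\sqrt\varepsilon$ for all measures on $\mathcal X$.

Fix $a,r$ and $t\in(0,1)$. The set $S=s(\mathcal P(a,r))$ is bounded and convex, of dimension at most $k-1$. Take $\rho_1,\dots,\rho_n\in\mathcal P(a,r)$ with $n>t^{-(k-1)}$. The sets $(1-t)s(\rho_i)+tS$ lie in $S$, and each has relative volume at least $t^{k-1}$. So two of them intersect.

This gives $i\ne j$ and $\rho,\rho'\in\mathcal P(a,r)$ such that $\pi=(1-t)\rho_i+t\rho$ and $\pi'=(1-t)\rho_j+t\rho'$ have the same value of $s$. By (5),
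$$(1-t)\|m(\rho_i)-m(\rho_j)\|\le2tr+\sqrt\varepsilon\,(\sigma(\pi)+\sigma(\pi')).\tag{9}$$

*Theorem 5(a).* Let the $\rho_i$ be point masses in $B(a,r)$, and take $t=1/(100(1+\varepsilon))$. Then $\sigma(\pi),\sigma(\pi')\le2r\sqrt t$, so (9) puts two of the points at distance less than $r/2$. A maximal subset of $\mathcal X\cap B(a,r)$ with distances exceeding $r/2$ therefore has at most $t^{-(k-1)}$ points. It provides the cover required for $d\le(k-1)\log_2(1/t)$.

*Theorem 6, lower bound.* Take $t=\sqrt\varepsilon\le1/2$. Since $\sigma(\pi),\sigma(\pi')\le r$, (9) gives $\|m(\rho_i)-m(\rho_j)\|\le8\sqrt\varepsilon\,r$. The same packing argument yields $H(8\sqrt\varepsilon)\le\frac{k-1}2\log_2(1/\varepsilon)$.

*Theorem 5(b).* Let $n=2^d$. The given set has doubling dimension $d$. If $k\ge n^{3/4}$, then $k\ge2^{d/4}/\varepsilon\ge cd/\varepsilon$.

Otherwise we use the Garnaev–Gluskin theorem [17]. It states that every subspace of $\mathbb R^n$ of codimension at most $k<n$ contains a vector $\nu$ with
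$$\|\nu\|_1=1,\qquad\|\nu\|_2^2\ge c_0\min\{1,\log(en/k)/k\}.$$
Apply it to the subspace $\{\nu:\sum_x\nu_xp(x)=0\}$, whose elements have zero sum. The probability measures $2\nu^+$ and $2\nu^-$ have the same value of $s$ and variances at most one. Thus (5) gives $\|\nu\|_2^2\le\varepsilon$. If $\varepsilon<c_0$, then $k\ge cd/\varepsilon$ follows. If $\varepsilon\ge c_0$, it follows from part (a). ■

## Appendix C: An Instrument for One Range of Scales

**Lemma 8:** *Let $d<\infty$, $0<\delta\le1/12$, and*
$$q\ge C\min\{d/\delta^2,\ H(\delta)\log^2(1/\delta)\}.$$
*There is a $5$-Lipschitz map $f:\mathcal X\to\mathbb R^q$ with $\|f\|\le2$ such that*
$$\|m(\rho)-m(\rho')\|\le2\Big\|\int f\,d(\rho-\rho')\Big\|+C\delta r\tag{10}$$
*for all $a\in\mathcal X$, $r\in[\delta^2,\delta]$ and $\rho,\rho'\in\mathcal P(a,r)$.*

*Proof:* The set $\mathcal M(a,r)$ contains $\mathcal X\cap B(a,r)$. For suitable $r$, it also contains a segment of length $r$. Hence $H(\delta)\ge d$ and $H(\delta)\ge\log_2(1/(2\delta))$. In particular, we may assume that $q$ exceeds a large multiple of $d\log(1/\delta)$.

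*Step 1: Test vectors.* Put $D_0=100/\delta$ and $D_{j+1}=2^{j+8}D_j$. Let $\mathcal X_0$ be a maximal $\delta^3$-separated subset of $\mathcal X$. For an integer $n$ to be chosen later, let
$$\Omega=\mathcal X_0\times(\delta^3\mathbb Z\cap[0,D_n])\subset\mathcal H\oplus\mathbb R.$$
For $t\le R$, a ball of radius $R$ in $\Omega$ is covered by $(CR/t)^{2d}$ balls of radius $t$. For $R\ge1$, it has at most $(CR/\delta^3)^{2d}$ points. None of the constants below depends on $n$.

Let $\Phi$ be the Gaussian kernel feature map, so that $\langle\Phi(u),\Phi(w)\rangle=e^{-\|u-w\|^2/2}$. It is $1$-Lipschitz, its derivative $J_u$ at $u$ is a linear isometry, and
$$\|\Phi(w)-\Phi(u)-J_u(w-u)\|\le\|w-u\|^2.\tag{11}$$
Indeed, with $t=\|w-u\|$, the squared left side equals $2+t^2-2(1+t^2)e^{-t^2/2}\le t^4$.

For $u\in\Omega$ and $r$ a power of two in $[\delta^2,12\delta]$, let $\mathcal Q(u,r)$ be the set of probability measures on $\Omega\cap B(u,3)$ with $\int\|w-u\|^2d\pi\le r^2$. Define
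$$T(u,r)=\Big\{\frac1r\int\Phi\,d(\pi-\pi'):\ \pi,\pi'\in\mathcal Q(u,r)\Big\}.$$
This is a symmetric convex subset of $B(0,2)$. Let $W_u$ consist of the following vectors:

1. $\Phi(u)$;
2. $(\Phi(w)-\Phi(u))/\|w-u\|$, for $w\in\Omega\cap B(u,3)$ with $w\ne u$;
3. $\xi/\|\xi\|$, for every such $r$ and every $\xi\in T(u,r)$ with $\|\xi\|\ge\delta$.

Each has norm at most one. Each is also a linear combination of the $\Phi(w)$, $w\in\Omega\cap B(u,3)$, whose coefficients have absolute sum at most $2\delta^{-3}$. We claim that
$$\gamma(W_u)^2\le C\min\{d/\delta^2,\ H(\delta)\log^2(1/\delta)\}.\tag{12}$$

The first two types contribute at most $C\sqrt{d\log(1/\delta)}$ to $\gamma(W_u)$. By Gaussian concentration, taking the union over the $O(\log(1/\delta))$ values of $r$ adds at most $C\sqrt{\log(1/\delta)}$. It thus suffices to bound $\delta^{-1}\gamma(T\cap B(0,\delta))$ for a single $T=T(u,r)$. We do so in two ways.

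For the first bound, write $\omega_w=\langle\omega,\Phi(w)\rangle$. Dudley's inequality [9, Ch. 8] and the covering estimate give
$$\mathbb E\max_{w\in\Omega\cap B(u,R)}|\omega_w-\omega_u|\le CR\sqrt d.$$
Summing over the ball of radius $r$ and the shells of outer radii $2^ir$ shows that
$$\Lambda=\max_{w\in\Omega}\frac{|\omega_w-\omega_u|}{r+\|w-u\|^2/r}$$
has mean at most $C\sqrt d$. Since $|\langle\omega,\xi\rangle|\le4\Lambda$ on $T$, we obtain $\gamma(T)\le C\sqrt d$.

For the second bound, write $u=(x,t)$. The means of measures in $\mathcal Q(u,r)$ lie in $\mathcal M(x,r)\times[t-r,t+r]$. By (11), every $\xi\in T$ is within $2r\le24\delta$ of the corresponding vector $r^{-1}J_u\int w\,d(\pi-\pi')$. So $T$ is covered by $2^{CH(\delta)}$ balls of radius $C\delta$ centered in $T$.

Also, $\mathcal Q(u,r)$ is a simplex cut by one half-space, and so has at most $|\Omega\cap B(u,3)|^2$ vertices. Therefore $T$ is the convex hull of $e^{Cd\log(1/\delta)}$ points. Lemma 9 in Appendix E now gives
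$$\gamma(T\cap B(0,\delta))\le C\delta\sqrt{H(\delta)}\log(1/\delta).$$
This proves (12).

*Step 2: Failures are sparse.* Let $G$ be a matrix with independent $\mathcal N(0,1/q)$ entries, mapping the span of $\Phi(\Omega)$ to $\mathbb R^q$. Put
$$\Delta_u=\sup_{\xi\in W_u}\big|\|G\xi\|-\|\xi\|\big|.$$
By (6) and (12), $\mathbb E\Delta_u\le1/4$. Let $E_0=\{u\in\Omega:\Delta_u>1/2\}$, and define
$$E_{j+1}=\{u\in E_j:\ D_j<\|u-u'\|\le D_{j+1}/8\ \text{ for some }u'\in E_j\}.$$
We show that $E_n$ is empty for some $n$ and $G$.

A *tree* of depth zero rooted at $u$ is the set $\{u\}$. A tree of depth $j+1$ rooted at $u$ is the union of two trees of depth $j$, rooted at $u$ and at some $u'$ with $D_j<\|u-u'\|\le D_{j+1}/8$. If $u\in E_n$, then some tree of depth $n$ rooted at $u$ is contained in $E_0$.

A tree of depth $j$ lies within $D_j/4$ of its root. So the two halves of a tree of depth $j+1$ are more than $D_j/2$ apart, and a tree of depth $n$ has $m=2^n$ points. The number of trees of depth $n$ with a given root has logarithm at most
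$$\sum_{j=1}^n2^{n-j}\,2d\log(CD_j/\delta^3)\le Cmd\log(1/\delta).\tag{13}$$

Fix a tree $\{u_1,\dots,u_m\}$ and any vectors $\xi_i\in W_{u_i}$. If $\|u_i-u_l\|>D_j/2$, then
$$|\langle\xi_i,\xi_l\rangle|\le4\delta^{-6}e^{-(D_j/2-6)^2/2}\le4^{-j-1},$$
because $D_j\ge100\cdot2^j/\delta$. For each $i$, the other points of the tree fall into groups indexed by $j=0,\dots,n-1$. Group $j$ has $2^j$ points, all at distance more than $D_j/2$ from $u_i$. The Gram matrix of the $\xi_i$ therefore has absolute row sums at most $2$, and hence norm at most $2$.

It follows that $\sum_i\|A\xi_i\|\le\sqrt{2m}\,\|A\|_{\mathrm F}$ for every matrix $A$. Thus $\sum_i\Delta_{u_i}$ is a $\sqrt{2m}$-Lipschitz function of $G$ in the Frobenius norm. Its mean is at most $m/4$, so Gaussian concentration gives
$$\mathbb P(u_1,\dots,u_m\in E_0)\le\mathbb P\Big(\sum_i\Delta_{u_i}>m/2\Big)\le e^{-qm/64}.$$

Together with (13), this yields $\mathbb P(u\in E_n)\le\exp(-2^n)$. For fixed $\mathcal X$ and $\delta$, we have $\log|\Omega|=O(n^2)$. So for large $n$ there is a $G$ with $E_n=\emptyset$. Fix this $n$ and $G$.

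*Step 3: A graph that avoids the failures.* We construct functions $h_n=0,h_{n-1},\dots,h_0$ on $\mathcal X_0$ such that
$$|t-h_j(x)|>D_j\quad\text{for all }(x,t)\in E_j.\tag{14}$$
This holds vacuously for $j=n$. Given $h_{j+1}$, let
$$A=\{(x,t)\in E_j:\ |t-h_{j+1}(x)|\le D_j\}.$$
By (14) at level $j+1$, $A$ is disjoint from $E_{j+1}$. Set $h_j=h_{j+1}+b$, where
$$b(x)=\max_{(x',t')\in A}\big(5D_j-2^{-j-1}\|x-x'\|\big)_+,$$
and $b=0$ if $A$ is empty. Summing over $j$ shows that every $h_j$ is $1$-Lipschitz with values in $[0,D_n]$.

Suppose that $u=(x,t)\in E_j$ violates (14). If $b(x)=0$, then $u\in A$, which forces $b(x)=5D_j$, a contradiction. So $b(x)>0$, and there is $u'=(x',t')\in A$ with $\|x-x'\|<10\cdot2^jD_j$. Moreover, $|t-t'|\le7D_j+\|x-x'\|$. Hence
$$\|u-u'\|\le27\cdot2^jD_j\le D_{j+1}/8.$$
Since $u'\in E_j\setminus E_{j+1}$, we must have $\|u-u'\|\le D_j$. Then $b(x)\ge4.5D_j$, while $|t-h_{j+1}(x)|\le3D_j$. Thus $h_j(x)-t\ge1.5D_j$, again a contradiction. This proves (14).

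*Step 4: The map.* For $x\in\mathcal X_0$, let $\tilde x=(x,\delta^3\lfloor h_0(x)/\delta^3\rfloor)$. By (14), $\tilde x\in\Omega\setminus E_0$. Since $\mathcal X_0$ is $\delta^3$-separated, $\|\tilde x-\tilde x'\|\le3\|x-x'\|$.

Define $f(x)=G\Phi(\tilde x)$. The first type of test vector gives $\|f\|\le3/2$. The second gives $\|f(x)-f(x')\|\le5\|x-x'\|$ when $\|x-x'\|\le1$, and for larger distances this follows from boundedness. Extend $f$ to $\mathcal X$ by Kirszbraun's theorem, and project its values onto $B(0,2)$.

To prove (10), move $a$ and all the mass of $\rho,\rho'$ to nearest points of $\mathcal X_0$. Then move the mass outside $B(a,1)$ to $a$. These operations change the means and the integrals of $f$ by at most $C(\delta^3+r^2)\le C\delta r$. The resulting measures, still denoted $\rho,\rho'$, lie in $\mathcal P(a,2r)$.

Their images $\pi,\pi'$ under $x\mapsto\tilde x$ belong to $\mathcal Q(\tilde a,r')$, where $r'$ is a power of two in $[6r,12r]$. Let $\xi=\int\Phi\,d(\pi-\pi')$, so that $G\xi=\int f\,d(\rho-\rho')$. By the third type of test vector, either $\|\xi\|<\delta r'$ or $\|\xi\|\le2\|G\xi\|$. Finally, (11) gives
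$$\|m(\rho)-m(\rho')\|\le\|\xi\|+2r'^2\le2\|G\xi\|+C\delta r.\qquad\blacksquare$$

## Appendix D: Proof of Theorem 4 and of the Upper Bound in Theorem 6

Rescale so that $\operatorname{diam}\mathcal X=1$. Take $\delta\le1/12$, and let $q$ be the least integer allowed by Lemma 8. Put $\ell_j=\delta^{j-1}$ for $j\ge0$.

Both $d$ and $H$ are invariant under scaling. Applying Lemma 8 to $\mathcal X/\ell_j$ therefore gives maps $f_j:\mathcal X\to\mathbb R^q$, bounded by $2$ and $(5/\ell_j)$-Lipschitz, such that
$$\|m(\rho)-m(\rho')\|\le2\ell_j\Big\|\int f_j\,d\nu\Big\|+C\delta r,\qquad\nu=\rho-\rho',\tag{15}$$
whenever $\rho,\rho'\in\mathcal P(a,r)$ and $\delta^{j+1}\le r\le\delta^j$. These ranges cover $(0,1]$.

Fix $x_0\in\mathcal X$. Define $\eta:\mathcal X\to\mathbb R^{6q}$ by its six blocks,
$$\eta^{(b)}(x)=\sum_{j\equiv b\ (\mathrm{mod}\ 6)}\sqrt{\ell_j}\,\big(f_j(x)-f_j(x_0)\big),\qquad b=0,\dots,5.$$
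The series converge uniformly, so $\eta$ is continuous. The term $j=0$ has norm at most $5\sqrt\delta$, and the others have norm at most $4\sqrt{\ell_j}$. Hence $\|\eta\|\le C_0$ for an absolute constant $C_0$.

In the setting of (15), we have $\|\int f_i\,d\nu\|\le\min\{4,10r/\ell_i\}$ for all $i$. Since $r\le\ell_j\le r/\delta^2$, the other terms in the block containing $f_j$ satisfy
$$\sqrt{\ell_j}\sum_{i\equiv j,\ i\ne j}\sqrt{\ell_i}\,\Big\|\int f_i\,d\nu\Big\|\le\sum_{l\ge1}(10r+4\ell_j)\,\delta^{3l}\le C\delta r.$$
Using $\ell_j\le1/\delta$, we conclude that for all $r\in(0,1]$ and $\rho,\rho'\in\mathcal P(a,r)$,
$$\|m(\rho)-m(\rho')\|\le2\delta^{-1/2}\Big\|\int\eta\,d\nu\Big\|+C\delta r.\tag{16}$$

Now let $\rho,\rho'$ be arbitrary. Choose $a\in\mathcal X$ nearest to $m(\rho)$, so that $\|a-m(\rho)\|\le\sigma(\rho)$. Both measures lie in $\mathcal P(a,r)$ for
$$r=\min\{1,\ 2\sigma(\rho)+\sigma(\rho')+\|m(\rho)-m(\rho')\|\}.$$
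If $r=0$, their means agree. Otherwise apply (16). For $\delta$ below an absolute constant, the term $C\delta\|m(\rho)-m(\rho')\|$ can be absorbed into the left side. In both cases,
$$\|m(\rho)-m(\rho')\|\le C_1\delta\,(\sigma(\rho)+\sigma(\rho'))+4\delta^{-1/2}\Big\|\int\eta\,d\nu\Big\|.$$
Take $\delta=\sqrt\varepsilon/(2C_1)$, enlarging $C_1$ if necessary so that this $\delta$ is small enough for all $\varepsilon\le1$.

The instrument has the $k=12q$ values $(i,\pm)$, $1\le i\le6q$, with probabilities
$$p_{i,\pm}(x)=\frac{1\pm\eta_i(x)/C_0}{k}.$$
Then $\|s(\rho)-s(\rho')\|=\sqrt2\,\|\int\eta\,d\nu\|/(C_0k)$. With $L=Ck\varepsilon^{-1/4}$, this gives
$$2\|m(\rho)-m(\rho')\|\le\sqrt\varepsilon\,(\sigma(\rho)+\sigma(\rho'))+L\|s(\rho)-s(\rho')\|.\tag{17}$$

The objective in (8) is continuous, and the set of probability measures on $\mathcal X$ is weakly compact. A Borel choice of minimizer $\hat\rho$ therefore exists. By (17), the triangle inequality, and minimality,
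$$\begin{aligned}2\|m(\hat\rho)-m(\rho)\|&\le\big[\sqrt\varepsilon\,\sigma(\hat\rho)+L\|s(\hat\rho)-\hat s\|\big]+\big[\sqrt\varepsilon\,\sigma(\rho)+L\|s(\rho)-\hat s\|\big]\\&\le2\big[\sqrt\varepsilon\,\sigma(\rho)+L\|s(\rho)-\hat s\|\big].\end{aligned}$$
This is (7). Taking $\rho=\rho_Y$ and $\hat s=s(Y)$, squaring and averaging gives (2).

The two bounds on $q$ in Lemma 8 give $k\le Cd/\varepsilon$ and, for $\varepsilon\le1/4$, $k\le CH(c\sqrt\varepsilon)\log^2(1/\varepsilon)$. ■

## Appendix E: A Bound for Convex Hulls

The following lemma, used in Appendix C, iterates Maurey's empirical method [9, Appetizer] with rounding after each averaging step.

**Lemma 9:** *Let $T$ be the convex hull of at most $e^l$ points of norm at most $2$ in a Euclidean space. Suppose that $T$ is covered by at most $e^n$ balls of radius $t$ centered in $T$, where $l,n\ge1$. Then*
$$\gamma(T\cap B(0,t))\le Ct\big(\sqrt l+\sqrt n\,\log(2+1/t)\big).$$

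*Proof:* Fix a map $Q$ sending each point of $T$ to a nearest center. Given $v\in T\cap B(0,t)$, let $V_0$ be a random vertex with mean $v$. Define
$$U_j=Q(V_j),\qquad V_{j+1}=(U_j+U_j')/2,$$
where $U_j'$ is an independent copy of $U_j$. Put $J=\lceil2\log_2(2+1/t)\rceil$. Since $\mathbb EV_{j+1}=\mathbb EU_j$,
$$v=\mathbb EU_J+\sum_{j=0}^J\mathbb E[V_j-U_j].\tag{18}$$

Each $V_j-U_j$ has norm at most $t$, so $\|\mathbb EU_J\|\le(J+2)t$. The standard deviations $\tau_j=(\mathbb E\|U_j-\mathbb EU_j\|^2)^{1/2}$ satisfy $\tau_0\le2+t$ and $\tau_{j+1}\le\tau_j/\sqrt2+t$. Hence $\tau_J\le6t$, and $\mathbb E\|U_J\|\le(J+8)t$.

The vector $U_J$ takes values in a set of at most $e^n$ points. The vector $V_0-U_0$ takes values in a set of at most $e^l$ points. For $j\ge1$, the vectors $V_j-U_j$ take values in a set of at most $e^{2n}$ points. None of these three sets depends on $v$.

Let $M_1,M_2,M_3$ be the maxima of $|\langle\omega,\xi\rangle|/\|\xi\|$ over the nonzero vectors $\xi$ of the three sets, respectively. By (18),
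$$\sup_{v\in T\cap B(0,t)}|\langle\omega,v\rangle|\le(J+8)t\,M_1+t\,M_2+Jt\,M_3.$$
The expected maximum of $R$ absolute standard Gaussian variables is at most $\sqrt{2\log(2R)}$. Taking expectations proves the lemma. ■
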